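\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{Optimal Reversible Diffusions with Independent Noises and\\
Single-Site Dynamics for Ferromagnets at Given Average Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many diffusion and spin-flip processes used in sampling drive each coordinate by its own noise. This paper seeks the fastest reversible process of this kind, for a given stationary distribution and given average variances (for spins, average flip rates). The coefficients may depend on the whole state. For smooth totally positive densities with finite variance, and for all finite ferromagnetic Ising models, it is shown that the optimal relaxation time is exactly the largest eigenvalue of the normalized covariance matrix, and an optimal process is given explicitly. If only the total budget is fixed, at one unit per coordinate, the optimum is the susceptibility. For zero-field ferromagnetic Potts models on $n$ sites, the susceptibility is the optimum up to a factor $2+\log_2^2n$. Furthermore, for the critical Ising model on an $L\times L$ square with free boundary, the optimal total variation mixing time is of order $L^{7/4}$. Finally, at every non-critical temperature, the zero-field plus state on $\mathbb{Z}^d$ has a translation-invariant single-site dynamics with integrable rates and a spectral gap.
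\end{abstract}

\section{Introduction}

Markov processes with a prescribed stationary distribution serve as models of noisy signals and of magnets, and as tools for sampling. Many processes share the same stationary distribution, and one would like to choose the one that converges fastest. The acceleration of diffusions by non-reversible drifts goes back to \cite{Hwang}. For reversible diffusions, the quantity to be chosen is the variance function.

Jafarizadeh \cite{Jaf} solved this problem on an interval, for a given average of the variance function. The optimal relaxation time is the variance of the stationary distribution divided by this average, and the slowest mode is linear. The underlying weighted Poincar\'e inequality can be found in \cite{Klaassen,Saumard}. Cui, Tong and Zahm \cite{CTZ} obtained the analogue in $\mathbb{R}^n$ from the Stein kernels of Fathi \cite{Fathi}, and other normalizations are studied in \cite{LPRSS}. The average of an optimal diffusion matrix in \cite{CTZ} is proportional to the covariance matrix. Correlated coordinates are therefore moved together, by correlated noises.

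Such collective moves are absent from the standard Langevin and Glauber dynamics, where each coordinate has its own noise. The fastest Markov chain with a prescribed set of moves solves a semidefinite program \cite{BDX,SBXD}, but for a system of $n$ spins this program has exponential size. General bounds are given in \cite{Roch,OTZ}, and \cite{Roch} applies them to the Ising model on trees. A classical test function argument shows that the relaxation time of a single-spin dynamics is at least a multiple of the susceptibility \cite{AbeHatano,Halperin}. For the critical Ising model on an $L\times L$ square this gives the exponent $7/4$ \cite{LS}. Heat-bath dynamics does not attain the bound: on the torus its exponent is at least $2$ \cite{MSW}, and numerically it is about $2.17$ \cite{NB}. With plus boundary below the critical temperature, the susceptibility is bounded, while the planar Glauber relaxation time is not \cite{BM}.

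In this paper, we pose the problem of \cite{Jaf} for reversible processes whose coordinates have independent noises, or jump one at a time. We solve it exactly, in every dimension, for \emph{monotone} distributions. These are increasing images of independent variables, which we take to be either smooth and invertible with finite variance, or binary with full support. The class contains the lattice $\varphi^4$ models and all finite ferromagnetic Ising models. Linear test functions turn out to be sharp. Thus, at every temperature, the susceptibility bound is the exact value of the optimization problem.

We then go beyond this setting in three directions. For zero-field ferromagnetic Potts models, whose spins are not ordered, we show that the susceptibility is the optimum up to a factor $2+\log_2^2n$, on every graph and for every number of colors. For the critical planar Ising model with free boundary, we determine the order of the optimal mixing time from the worst initial state, which is $L^{7/4}$ with no logarithmic factor. In infinite volume, we construct a translation-invariant dynamics for the zero-field plus state whose relaxation time is the susceptibility, whenever this is finite. In all of these results only the stationary averages of the rates are constrained. The optimal rates may depend on the whole configuration, and we claim neither a uniform bound on them nor an efficient way of computing them.

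Several ingredients are borrowed. For associated variables, Newman \cite{Newman} showed that the sum has the largest variance among functions that are $1$-Lipschitz in each coordinate. Our first theorem strengthens this, for monotone distributions, to a Poincar\'e inequality. Its proof combines a martingale decomposition, couplings and paths, as in \cite{LuYau,CRV,DS}, with weights chosen so that nothing is lost. The bound on the mixing time uses a recursion over overlapping rectangles, as in \cite{Cesi,LS}, and a correlation inequality of Ding, Song and Sun \cite{DSS}.

Section \ref{sec:prelim} introduces the processes and the distributions. Section \ref{sec:optimal} formulates the optimization problem and derives the basic inequality. Section \ref{sec:main} states the main results, Section \ref{sec:examples} gives examples, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

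\section{Preliminaries}
\label{sec:prelim}

\subsection{Fokker--Planck Equation with Independent Noises}

Let $\pi$ be a positive continuous density on an open set $\Omega\subseteq\mathbb{R}^n$, with finite second moments. Consider
\[
dX_i(t)=\mu_i(X(t))\,dt+\sqrt{2a_i(X(t))}\,dW_i(t),\qquad i=1,\dots,n,
\]
with independent Brownian motions $W_i$ and reflecting boundary. The forward equation is $\partial_tp=\sum_i\partial_i(\partial_i(a_ip)-\mu_ip)$, and detailed balance with respect to $\pi$ means that $\mu_i=\pi^{-1}\partial_i(a_i\pi)$. Hence the process is determined by the variance functions $a_i$, or equivalently by the Dirichlet form
\begin{equation}
\cE(f)=\sum_i\int_\Omega a_i\,(\partial_if)^2\,d\pi .
\label{eq:formC}
\end{equation}
We allow all $a_i\in L^1(\pi)$ that are locally bounded away from zero, and all $f\in C^1(\Omega)\cap L^2(\pi)$ with $\cE(f)<\infty$. The form is closable, because its norm controls the $H^1$ norm on compact sets. By the process we mean the semigroup of the closure. The \emph{average variance} of coordinate $i$ is $b_i=\int a_i\,d\pi=\cE(x_i)$.

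\subsection{Single-Site Jump Processes}

Let $\pi>0$ be a distribution on $S^n$, where $S$ is finite. A reversible single-site process jumps from $x$ to $y$ at rate $c(x,y)/\pi(x)$, where $c(x,y)=c(y,x)\ge0$ vanishes unless $x$ and $y$ differ at exactly one site. Its form is
\begin{equation}
\cE(f)=\sum_{\{x,y\}}c(x,y)\,(f(x)-f(y))^2 .
\label{eq:formD}
\end{equation}
We let $b_i$ be four times the sum of $c(x,y)$ over the unordered pairs that differ at $i$. This is twice the mean number of changes of spin $i$ per unit time in equilibrium. For $S=\{-1,1\}$ we again have $b_i=\cE(x_i)$.

We call the forms (\ref{eq:formC}) and (\ref{eq:formD}) \emph{coordinatewise}, and we write $\cost(\cE)=\sum_ib_i$. The cost is linear in $\cE$. The relaxation time is
\[
\tau(\cE)=\sup_f\frac{\Var_\pi(f)}{\cE(f)},
\]
and its inverse is the convergence rate. For a jump process, the mixing time is the first $t$ at which the law of $X(t)$ is within $1/4$ of $\pi$ in total variation, for every initial state.

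\subsection{Monotone Distributions}

We call $\pi$ \emph{monotone} if it is the law of $\Phi(U)$, where $U$ is uniform on $(0,1)^m$, and one of the following holds.
\begin{itemize}
\item[(C)] $m=n$, the map $\Phi$ is a $C^1$ diffeomorphism onto $\Omega$ with $\partial_j\Phi_i\ge0$ for all $i,j$, and $\pi$ has finite second moments.
\item[(D)] $\pi>0$ on $\{-1,1\}^n$, and $\Phi$ is nondecreasing in every variable.
\end{itemize}
The main examples are the totally positive (MTP$_2$, or FKG) distributions, which are defined by
\begin{equation}
\pi(x\vee y)\,\pi(x\wedge y)\ge\pi(x)\,\pi(y).
\label{eq:FKG}
\end{equation}
Under (\ref{eq:FKG}), the conditional law of $x_k$ given $x_1,\dots,x_{k-1}$ is stochastically increasing in these variables \cite{KR}. Therefore, sampling the coordinates in turn by their conditional quantile functions gives a nondecreasing map $\Phi$. Every positive binary distribution with (\ref{eq:FKG}) thus satisfies (D). We call a positive MTP$_2$ density on an open box \emph{smooth} if this $\Phi$ is a $C^1$ diffeomorphism. If it has finite second moments, it then satisfies (C). This is the case for $\pi\propto e^{-V}$ on $\mathbb{R}^n$, when $V$ is a polynomial of at least quadratic growth with $\partial_i\partial_jV\le0$ for $i\ne j$.

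\section{Optimal Coordinatewise Processes}
\label{sec:optimal}

Given $\pi$ and $b_1,\dots,b_n>0$, let $\tau^*(\pi;b)$ be the infimum of $\tau(\cE)$ over the coordinatewise forms with these average variances. Let $\tau^*(\pi)$ be the infimum under the single constraint $\cost(\cE)=n$, and let $t^*_{\rm mix}(\pi)$ be the corresponding infimum of the mixing time. The standard Langevin diffusion has cost $n$, and so do independent fair spins refreshed at rate one. By rescaling time,
\begin{equation}
\Var_\pi(f)\le\cE(f)\ \text{ for all } f
\quad\Longrightarrow\quad
\tau^*(\pi)\le\cost(\cE)/n .
\label{eq:rescale}
\end{equation}

For real or $\pm1$ coordinates, let $\Sigma$ be the covariance matrix of $\pi$, let $B=\operatorname{diag}(b_i)$, and put
\[
\rho=\lambda_{\max}\big(B^{-1/2}\Sigma B^{-1/2}\big),\qquad
M=\sum_ix_i,\qquad \chi=\frac{\Var_\pi(M)}{n}.
\]
The number $\chi$ is the susceptibility. Since $\cE(\theta\cdot x)=\theta^{T}B\theta$, linear test functions give
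\begin{equation}
\tau^*(\pi;b)\ge\rho,\qquad \tau^*(\pi)\ge\chi .
\label{eq:lower}
\end{equation}

To construct processes that meet these bounds, we work with the independent variables behind $\pi$. Let $U=(U_j)$ be independent uniform variables, indexed by a finite or countable totally ordered set, and let $U'$ be an independent copy. For a function $F$ of $U$, let $\Delta_jF$ be the change in $F$ when $U_j$ is replaced by $U'_j$. Let $\cG_j$ be generated by $U'_j$ and $(U_k)_{k\le j}$, and put
\[
\alpha_j(F)=\mathbf 1_{\{U_j<U'_j\}}\,\E[\Delta_jF\mid\cG_j].
\]

\begin{lemma}
\label{lem:basic}
For square integrable $F$ and $H$,
\begin{equation}
\Cov(F,H)=\sum_j\E[\alpha_j(F)\alpha_j(H)]=\sum_j\E[\alpha_j(H)\,\Delta_jF].
\label{eq:cov}
\end{equation}
Suppose that $H$ is nondecreasing, and that $(\Delta_jF)^2\le\Delta_jH\cdot R_j$ on $\{U_j<U'_j\}$ for some random variables $R_j\ge0$. Then $\alpha_j(H)\ge0$ and
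\begin{equation}
\Var(F)\le\sum_j\E[\alpha_j(H)\,R_j].
\label{eq:CS}
\end{equation}
\end{lemma}

\begin{proof}
Let $d_jF=\E[F\mid U_k,\,k\le j]-\E[F\mid U_k,\,k<j]$. In the orthogonal (Hoeffding) decomposition of $F$ over finite sets of indices, $d_jF$ collects the sets with largest element $j$. Hence $\Cov(F,H)=\sum_j\E[d_jF\,d_jH]$. Given $(U_k)_{k<j}$, the $j$-th term is the covariance of two functions of $U_j$. This is half the expected product of their increments from $U_j$ to $U'_j$. By symmetry, it is the expectation of that product over the event $\{U_j<U'_j\}$. The two increments are $\E[\Delta_jF\mid\cG_j]$ and $\E[\Delta_jH\mid\cG_j]$, which proves (\ref{eq:cov}).

If $H$ is nondecreasing, then $\Delta_jH\ge0$ on $\{U_j<U'_j\}$. The conditional Cauchy--Schwarz inequality gives $\alpha_j(F)^2\le\alpha_j(H)\,\E[R_j\mid\cG_j]$. Taking expectations and summing proves (\ref{eq:CS}).
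\end{proof}

Now let $\pi$ be monotone. By (\ref{eq:cov}), all entries of $\Sigma$ are nonnegative. Fix a vector $v$ with positive entries, and take $H=v\cdot\Phi$, $F=f\circ\Phi$ and $\alpha_j=\alpha_j(H)$.

In case (C), we join $U_j$ to $U'_j>U_j$ along the $j$-th axis of the cube. Then
\[
\Delta_jF=\int_{U_j}^{U'_j}\sum_i(\partial_if)(\Phi)\,\partial_j\Phi_i\,du_j,
\qquad
\Delta_jH=\int_{U_j}^{U'_j}\sum_iv_i\,\partial_j\Phi_i\,du_j .
\]
Since $\partial_j\Phi_i\ge0$, the Cauchy--Schwarz inequality shows that Lemma \ref{lem:basic} applies with
\[
R_j=\int_{U_j}^{U'_j}\sum_i\frac1{v_i}\,(\partial_if)^2(\Phi)\,\partial_j\Phi_i\,du_j .
\]
Define
\begin{align}
\kappa_j(u)&=\int_0^{u_j}\!\!\int_{u_j}^1\!\int_{(0,1)^{n-j}}
\big[H(u_{<j},t,z)-H(u_{<j},s,z)\big]\,dz\,dt\,ds,\nonumber\\
w_i(\Phi(u))&=\sum_j\kappa_j(u)\,\partial_j\Phi_i(u),
\qquad \cW_i(f)=\int w_i\,(\partial_if)^2\,d\pi .
\label{eq:w}
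\end{align}
The variable $\alpha_j$ does not depend on $(U_k)_{k>j}$. So Tonelli's theorem gives
\[
\E\Big[\alpha_j\int_{U_j}^{U'_j}\psi\,du_j\Big]=\int\kappa_j\psi\,du
\qquad\text{for every function }\psi\ge0\text{ on the cube}.
\]
We use this in (\ref{eq:CS}), and in (\ref{eq:cov}) with $F=\Phi_i$. The result is
\begin{equation}
\Var_\pi(f)\le\sum_i\frac{\cW_i(f)}{v_i},
\qquad \cW_i(x_i)=(\Sigma v)_i .
\label{eq:key}
\end{equation}
In particular, $w_i\in L^1(\pi)$. Every column of the Jacobian of $\Phi$ has a positive entry, so $\partial_jH>0$ and $\kappa_j>0$. By Fatou's lemma, $\kappa_j$ is lower semicontinuous. Every row of the Jacobian also has a positive entry, and hence $w_i$ is locally bounded away from zero.

In case (D), replacing $U_j$ by $U'_j>U_j$ turns a set $D_j$ of spins from $-1$ to $+1$. We flip these spins one at a time, in increasing order. Let $\delta_{ji}f$ be the change in $f$ when spin $i$ is flipped, with $\delta_{ji}f=0$ for $i\notin D_j$. Then $\Delta_jF=\sum_i\delta_{ji}f$ and $\Delta_jH=\sum_{i\in D_j}2v_i$. So Lemma \ref{lem:basic} applies with $R_j=\sum_i(\delta_{ji}f)^2/(2v_i)$. Define
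\begin{equation}
\cW_i(f)=\frac12\sum_j\E\big[\alpha_j\,(\delta_{ji}f)^2\big].
\label{eq:WD}
\end{equation}
This is a form of type (\ref{eq:formD}) that moves only spin $i$. Since $\frac12(\delta_{ji}x_i)^2=\Delta_j\Phi_i$ on $\{U_j<U'_j\}$, both parts of (\ref{eq:key}) hold again.

\section{Main Results}
\label{sec:main}

Our first theorem collects the outcome of Section \ref{sec:optimal}.

\begin{theorem}
\label{thm:exact}
Let $\pi$ be monotone, in the sense of (C) or (D). For all $b_1,\dots,b_n>0$,
\begin{equation}
\tau^*(\pi;b)=\lambda_{\max}\big(B^{-1/2}\Sigma B^{-1/2}\big)=\rho,
\qquad \tau^*(\pi)=\chi .
\end{equation}
There is a positive vector $v$ with $\Sigma v\le\rho Bv$ entrywise, and for such $v$ the first optimum is attained by
\begin{equation}
\cE=\sum_i\frac{b_i}{(\Sigma v)_i}\,\cW_i .
\label{eq:opt}
\end{equation}
In case (C), the optimal variance functions are thus $a_i=b_iw_i/(\Sigma v)_i$, with $w_i$ as in (\ref{eq:w}). The second optimum is attained by $\chi^{-1}\sum_i\cW_i$, with $v=(1,\dots,1)$. Each of these processes has an affine eigenfunction for its smallest positive eigenvalue. For the second one, it is $M-\E M$.
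\end{theorem}

\begin{proof}
The matrix $B^{-1/2}\Sigma B^{-1/2}$ is symmetric with nonnegative entries, so it is a direct sum of irreducible blocks. Concatenate their Perron eigenvectors into a positive vector $y$, and put $v=B^{-1/2}y$. Then $\Sigma v\le\rho Bv$. By (\ref{eq:key}), the form (\ref{eq:opt}) has average variances $b_i$. Since $1/v_i\le\rho\,b_i/(\Sigma v)_i$, it also satisfies $\Var_\pi\le\rho\,\cE$.

For $v=(1,\dots,1)$, the form $\sum_i\cW_i$ dominates $\Var_\pi$ and has cost $\Var_\pi(M)=n\chi$. Together with (\ref{eq:lower}), this proves both formulas. In each case an affine function attains the supremum defining $\tau(\cE)$, so after centering it is an eigenfunction.
\end{proof}

For $n=1$, the map $\Phi$ is the quantile function, and (\ref{eq:opt}) is the optimal diffusion of \cite{Jaf}. In general, Theorem \ref{thm:exact} says that a monotone distribution, however multimodal, can be given the convergence rate of the Ornstein--Uhlenbeck process with the same covariance and the same average variances.

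The next theorem concerns spins with no order structure. The ferromagnetic Potts model on a finite graph is
\begin{equation}
\pi(x)\propto\exp\Big(\sum_{\{i,j\}}J_{ij}\mathbf 1_{\{x_i=x_j\}}\Big),
\qquad x\in\{1,\dots,q\}^n,\quad 0\le J_{ij}<\infty .
\label{eq:potts}
\end{equation}
Its susceptibility is $\chi=\frac1n\sum_{i,j}\frac{q\,\pi(x_i=x_j)-1}{q-1}$. For $q=2$, this agrees with the earlier definition.

\begin{theorem}
\label{thm:potts}
For every $q\ge2$ and every zero-field ferromagnetic Potts model (\ref{eq:potts}),
\[
\chi\le\tau^*(\pi)\le(2+\log_2^2n)\,\chi .
\]
\end{theorem}

The proof is in Appendix \ref{app:potts}. A bound on the relaxation time controls the mixing time only up to a factor $\log(1/\min\pi)$, which is of order $n$ for a lattice model. At the planar critical point this factor can be removed entirely. Let $\pi_L(x)\propto\exp(\beta_c\sum_{i\sim j}x_ix_j)$ be the Ising model on $\{1,\dots,L\}^2$ with free boundary, where $\beta_c=\frac12\log(1+\sqrt2)$.

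\begin{theorem}
\label{thm:critical}
There are absolute constants $0<c_0\le C_0<\infty$ such that, for all $L\ge1$,
\[
c_0L^{7/4}\le t^*_{\rm mix}(\pi_L)\le C_0L^{7/4}.
\]
The process that gives the upper bound also satisfies the logarithmic Sobolev inequality $\Ent_{\pi_L}(f^2)\le C_0L^{7/4}\cE(f)$.
\end{theorem}

Here $\Ent_\pi(g)=\pi(g\log g)-\pi(g)\log\pi(g)$. The proof is in Appendix \ref{app:critical}.

The construction also works in infinite volume. Let $\pi^+$ be the plus state of the nearest-neighbor Ising model on $\mathbb{Z}^d$, with zero field and inverse temperature $\beta$. Put $\chi=\sum_i\Cov_{\pi^+}(x_0,x_i)$. A translation-invariant single-site dynamics is given by nonnegative flip rates $r_i\in L^1(\pi^+)$ that are translates of one another, with $r_i\pi^+$ invariant under the flip $x\mapsto x^i$ of spin $i$. Its form, on functions of finitely many spins, is
\[
\cE(f)=\frac12\sum_i\int r_i(x)\,(f(x^i)-f(x))^2\,d\pi^+ .
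\]

\begin{theorem}
\label{thm:infinite}
Every translation-invariant single-site dynamics for $\pi^+$ with $\cE(x_0)=1$ has relaxation time at least $\chi$. If $\chi<\infty$, there is one with a closable form and relaxation time exactly $\chi$.
\end{theorem}

The proof is in Appendix \ref{app:infinite}. The susceptibility is finite for every $\beta\ne\beta_c(d)$; see \cite{ABF} for $\beta<\beta_c$, and \cite{DGR} and its references for $\beta>\beta_c$. Hence a spectral gap can be achieved throughout the low-temperature phase.

The following lemma shows that positive dependence cannot be dropped from Theorem \ref{thm:exact}.

\begin{lemma}
Let $\pi>0$ on $\{-1,1\}^n$, and let $\pi_h(x)\propto e^{h\cdot x}\pi(x)$. Then $\tau^*(\pi_h)=\Var_{\pi_h}(M)/n$ holds for all $h\in\mathbb{R}^n$ if and only if $\pi$ satisfies (\ref{eq:FKG}).
\end{lemma}

\begin{proof}
Condition (\ref{eq:FKG}) passes to every $\pi_h$, so it is sufficient by Theorem \ref{thm:exact}. Conversely, every form of cost $n$ has $\cE(M-2x_i)=n$. The formula therefore gives $\Var_{\pi_h}(M-2x_i)\le\Var_{\pi_h}(M)$, that is, $\Cov_{\pi_h}(x_i,M-x_i)\ge0$. Keep $h_i=h_j=0$, and let $h_k\to\pm\infty$ for all other $k$. It follows that $x_i$ and $x_j$ have nonnegative covariance given any values of the other spins. So all mixed second differences of $\log\pi$ are nonnegative, and summing them gives (\ref{eq:FKG}).
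\end{proof}

\section{Examples of Optimal Processes}
\label{sec:examples}

\subsection{Positive Combinations of Pearson Variables}

Let $x=T\xi$, where $T$ is an invertible matrix with nonnegative entries. Suppose that the $\xi_j$ are independent, with finite variances and positive continuous densities $p_j$ on open intervals. Then (C) holds. Let
\[
s_j(t)=\frac1{p_j(t)}\int_t^\infty(z-\E\xi_j)\,p_j(z)\,dz
\]
be the optimal variance function of \cite{Jaf} for $p_j$, normalized to rate one. Formula (\ref{eq:w}) becomes
\[
w_i(x)=\sum_jT_{ij}\,(T^{T}v)_j\,s_j(\xi_j),\qquad \xi=T^{-1}x .
\]
If the $p_j$ are Pearson densities, each $s_j$ is a polynomial of degree at most two, and so is each optimal variance function.

For instance, let $x_1<x_2$ be the first two arrival times of a unit Poisson process, so that $\pi(x)=e^{-x_2}$. With $v=(1,1)$ we get $w_1=2x_1$ and $w_2=x_1+x_2$. The diffusion with $a_i=w_i$ has drifts $\mu_1=2$ and $\mu_2=1-x_1-x_2$, cost $5=\Var(x_1+x_2)$, and convergence rate one.

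\subsection{Lattice Models}

The density $\pi\propto\exp\big(\sum_{\{i,j\}}J_{ij}x_ix_j-\sum_i(x_i^4+gx_i^2)\big)$ satisfies (C) for all $J_{ij}\ge0$ and $g\in\mathbb{R}$. For translation-invariant couplings on a torus, the constant vector is a Perron vector of $\Sigma$. So there is a diffusion with relaxation time $\chi$ in which every site has average variance one.

The random-cluster measure with $q\ge1$ and $0<p<1$ satisfies (\ref{eq:FKG}) \cite{Grimmett}. We code its $n$ edges by $\pm1$. The optimal single-bond relaxation time is then $4/n$ times the variance of the number of open edges. Thus the specific heat bound, familiar from \cite{LiSokal}, is attained. Table \ref{tab} summarizes these examples.

\begin{table}[ht]
\centering
\caption{Optimal reversible coordinatewise processes, at cost one per coordinate.}
\label{tab}
\begin{tabular}{|l|l|c|}
\hline
Stationary distribution & Optimal relaxation time & Theorem\\ \hline
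Ferromagnetic $\varphi^4$, finite graph & $\chi$ & \ref{thm:exact}\\ \hline
Ferromagnetic Ising, finite graph, any fields & $\chi$ & \ref{thm:exact}\\ \hline
Random-cluster, $q\ge1$, $n$ edges & $4\Var(\#\text{open edges})/n$ & \ref{thm:exact}\\ \hline
Ferromagnetic Potts, zero field & between $\chi$ and $(2+\log_2^2n)\chi$ & \ref{thm:potts}\\ \hline
Critical planar Ising, free boundary & order $L^{7/4}$, as is the mixing time & \ref{thm:exact}, \ref{thm:critical}\\ \hline
Ising plus state on $\mathbb{Z}^d$, zero field, $\beta\ne\beta_c$ & $\chi<\infty$ & \ref{thm:infinite}\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:concl}

We have studied the fastest reversible coordinatewise process with a given stationary distribution and given average variances. For monotone distributions, the one-dimensional picture persists in every dimension: second moments determine the optimal rate, and the slowest mode is affine. The susceptibility also determines the optimal relaxation time of zero-field ferromagnetic Potts models up to a squared logarithm, and the optimal mixing time of the critical planar Ising model up to a constant. We do not know whether the logarithm in Theorem \ref{thm:potts} is needed, or whether an analogue of Theorem \ref{thm:critical} holds in three dimensions.

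\appendix

\section{Potts Models (Proof of Theorem \ref{thm:potts})}
\label{app:potts}

\paragraph{Lower bound.}
Let $N_k$ be the number of sites of color $k$. A single-site move changes two of these numbers by one. So $\sum_k\cE(N_k)=n/2$ for every form of cost $n$. Also,
\[
\sum_k\Var_\pi(N_k)=\sum_{i,j}\big(\pi(x_i=x_j)-1/q\big)=(1-1/q)\,n\chi .
\]
Hence $\tau^*(\pi)\ge2(1-1/q)\chi\ge\chi$.

\paragraph{Upper bound.}
We use the Edwards--Sokal coupling \cite{Grimmett}. Let $\omega$ have the random-cluster law $\phi$ on the edges with $J_{ij}>0$, with parameters $1-e^{-J_{ij}}$ and $q$. Give the clusters of $\omega$ independent uniform colors. The resulting configuration $x$ has law $\pi$. If $K_i$ denotes the cluster of $i$, then
\[
n\chi=\sum_i\E|K_i|=\E\sum_K|K|^2 .
\]
Since $\phi$ is positive and satisfies (\ref{eq:FKG}), we may write $\omega=\Phi(U)$ with $\Phi$ nondecreasing. Put $G(\omega)=\E[f(x)\mid\omega]$, so that
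\begin{equation}
\Var_\pi(f)=\E\Var(f\mid\omega)+\Var(G).
\label{eq:split}
\end{equation}

For configurations $x,y$ at Hamming distance $k$, fix a path of $k$ single-site moves between them. Let $\Gamma_{xy}(f)$ be the sum of the squared increments of $f$ along this path. Then $\Gamma_{xy}$ is a single-site form of cost $4k$, and $(f(x)-f(y))^2\le k\,\Gamma_{xy}(f)$.

Let $x^K$ be $x$ with the color of the cluster $K$ resampled. By the Efron--Stein inequality, the first term in (\ref{eq:split}) is at most $\frac12\E\sum_K|K|\,\Gamma_{xx^K}(f)$. This is a single-site form of cost at most $2n\chi$.

For the second term, we use the increasing function
\[
H(\omega)=\sum_ih_i,\qquad h_i=\log_4|K_i| .
\]
Suppose that opening one edge merges clusters of sizes $s\le t$. Then $H$ increases by
\[
s\log_4(1+t/s)+t\log_4(1+s/t)\ge\frac s2+\frac s2=s,
\]
because $\log_2(1+u)\ge u$ on $[0,1]$. Given a random coloring $x$ of the old clusters, repaint the smaller cluster with the color of the larger. This gives a correctly distributed coloring $y$ of the new clusters. So the squared change in $G$ is at most $s\,Q(f)$, where $Q=\E\Gamma_{xy}$ is a single-site form of cost at most $4s$. Opening an edge inside a cluster changes neither $G$ nor $H$.

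Now let $\omega\le\omega'$, and open the additional edges one at a time. Let $s_l$ and $Q_l$ belong to the successive mergers. By the Cauchy--Schwarz inequality,
\[
(G(\omega')-G(\omega))^2\le\Big(\sum_ls_l\Big)\sum_lQ_l(f)
\le\big(H(\omega')-H(\omega)\big)\,R(f),
\]
where $R=\sum_lQ_l$ has cost at most $4(H(\omega')-H(\omega))$. Apply this to the two configurations obtained from $U_j<U'_j$, and call the resulting form $R_j$. By Lemma \ref{lem:basic}, $\Var(G)$ is at most the single-site form $\sum_j\E[\alpha_j(H)R_j(f)]$. Its cost is at most
\[
4\sum_j\E[\alpha_j(H)\,\Delta_jH]=4\Var(H).
\]

It remains to bound $\Var(H)$. Condition on the vertex set of $K_i$ being $A$. The edges with no endpoint in $A$ then have the same law as under $\phi$ conditioned on all edges touching $A$ being closed. By the FKG inequality, this law is stochastically dominated by $\phi$. Hence $\E[h_j\mid K_i=A]\le\E h_j$ for $j\notin A$. As $h_i\ge0$, we obtain $\E[h_ih_j\mathbf 1_{\{j\notin K_i\}}]\le\E h_i\,\E h_j$. Consequently,
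\[
\Var(H)\le\sum_{i,j}\E\big[h_ih_j\mathbf 1_{\{j\in K_i\}}\big]
=\sum_i\E\big[|K_i|\,h_i^2\big]\le\tfrac14\,n\chi\log_2^2n .
\]
The two forms together dominate $\Var_\pi$ and have cost at most $(2+\log_2^2n)\,n\chi$. The theorem follows from (\ref{eq:rescale}). \qed

\section{The Critical Planar Ising Model (Proof of Theorem \ref{thm:critical})}
\label{app:critical}

Write $\pi=\pi_L$ and $\Lambda=\{1,\dots,L\}^2$. The letters $c$ and $C$ denote positive absolute constants. We use four known results.
\begin{itemize}
\item[(F1)] \cite[Theorem 1.1 and Corollary 1.3]{DSS}. Consider a ferromagnetic Ising model on a finite graph, with arbitrary external fields $g$. For distinct vertices $o,o'$,
\[
\E_g[x_o\mid x_{o'}=1]-\E_g[x_o\mid x_{o'}=-1]\le2\,\E_0[x_ox_{o'}],
\qquad \Cov_g(x_o,x_{o'})\le\E_0[x_ox_{o'}],
\]
where $\E_0$ refers to zero fields.
\item[(F2)] \cite[Theorem 1]{DHN}. For the critical random-cluster model with $q=2$ in a rectangle of bounded aspect ratio, the probability of an open crossing between two opposite sides is bounded away from one, uniformly in the size and the boundary condition.
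\item[(F3)] \cite{DHN,CHI}. At $\beta_c$, the two-point function of $\mathbb{Z}^2$ is at most $C(1+|i-j|)^{-1/4}$. By Griffiths' inequality, the same holds in every rectangle with free boundary. For large $L$, we have $\E_\pi[x_ix_j]\ge cL^{-1/4}$ whenever $i$ and $j$ are at distance at least $L/4$ from each other and from the boundary of $\Lambda$.
\item[(F4)] \cite{Rothaus}. For every probability measure $\nu$,
\[
\Ent_\nu(f^2)\le\Ent_\nu\big((f-\nu f)^2\big)+2\Var_\nu(f).
\]
\end{itemize}

\paragraph{Lower bound.}
By (F3), $\chi\ge cL^{7/4}$. Start the process at a point where a slowest eigenfunction has maximal modulus. This shows that the worst total variation distance at time $t$ is at least $\frac12e^{-t/\tau}$. So the mixing time is at least $\tau\log2$, and $\tau\ge\chi$ by (\ref{eq:lower}).

\paragraph{Step 1: a form for each rectangle.}
For a rectangle $R\subseteq\Lambda$, write
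\[
\Var_R(f)=\E\Var(f\mid x_{\Lambda\setminus R}),\qquad
\Ent_R(g)=\E\Ent(g\mid x_{\Lambda\setminus R}).
\]
Given the spins outside $R$, the spins inside form a ferromagnetic Ising model with fields. We apply (\ref{eq:key}) to it with $v=(1,\dots,1)$, and average over the outside spins. This gives a single-site form $\cE_R$. If the sides of $R$ have at most $\ell$ sites, then by (F1) and (F3),
\begin{equation}
\Var_R(f)\le\cE_R(f),\qquad
\cost(\cE_R)=\Var_R\Big(\sum_{i\in R}x_i\Big)\le C\ell^{15/4}.
\label{eq:block}
\end{equation}

\paragraph{Step 2: a tree of rectangles.}
Let $\ell_0=L$ and $\ell_{k+1}=\lceil3\ell_k/5\rceil$, and stop at the first $N$ with $\ell_N\le10$. Then $\ell_k\le(3/5)^kL+5/2$, and $\ell_k\ge7$ for $1\le k\le N$. Hence $\ell_k\le2(3/5)^kL$ for $0\le k\le N$.

The root of the tree is $\Lambda$. For $k<N$, a square of side $\ell_k$ has two children, made of its leftmost and its rightmost $\ell_{k+1}$ columns. Each of these has two children, made of its lowest and its highest $\ell_{k+1}$ rows. We say that the squares of side $\ell_k$ and their children have level $k$. There are at most $3\cdot4^k$ nodes of level $k$, counted with multiplicity. The two children of a node of level $k$ overlap in a strip of width $2\ell_{k+1}-\ell_k\ge\ell_k/5$. This strip has bounded aspect ratio. Define
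\[
\cE=\sum_R(3/2)^{\operatorname{level}(R)}\,\cE_R .
\]
Since $\frac32\cdot4\cdot(3/5)^{15/4}<0.9$, it follows from (\ref{eq:block}) that
\begin{equation}
\cost(\cE)\le CL^{15/4}.
\label{eq:cost}
\end{equation}

\paragraph{Step 3: splitting the entropy.}
We claim that there is an absolute constant $D\ge1$ such that, for every node $R$ and every $f$,
\begin{equation}
\Ent_R(f^2)\le\sum_{R'\text{ child of }R}\Ent_{R'}(f^2)+D\,\pi(f^2).
\label{eq:defect}
\end{equation}
Fix the spins outside $R$, and let $\nu$ be the conditional law of the spins in $R$. It suffices to prove the inequality for $\nu$ and then to average. If $R$ is a leaf, it has at most $100$ sites, so $\min\nu\ge c$. The claim then follows from $\Ent_\nu(f^2)\le\log(1/\min\nu)\,\nu(f^2)$.

Otherwise, let $R_1,R_2$ be the children and let $S=R_1\cap R_2$. Denote by $y$ and $z$ the spins on $R\setminus R_1$ and on $R\setminus R_2$. The strip $S$ separates these two sets. So the joint law of $(y,z)$ is a function of $y$, times a function of $z$, times the partition function $Z(y,z)$ of the strip. Extend $Z$ to real $y$ and $z$. A mixed derivative of $\log Z$, in one coordinate of $y$ and one of $z$, is either zero or a positive multiple of a covariance of spins in $S$. By the FKG inequality, it is nonnegative. Write $+$ and $-$ for the constant configurations. Then
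\[
\psi(y,z)=\log\frac{Z(y,z)\,Z(-,-)}{Z(y,-)\,Z(-,z)}
\]
is nondecreasing in $y$ and in $z$, and $0\le\psi\le\psi(+,+)$.

To bound $\psi(+,+)$, contract the two lines of sites adjacent to the strip into vertices $o$ and $o'$. For constant configurations $s,s'\in\{-1,1\}$, we can write
\[
Z(s,s')=\exp(\gamma+hs+h's'+Jss'),\qquad\text{so that}\qquad \psi(+,+)=4J .
\]
Put the field $-h$ at $o$, and keep the fields on $S$ that come from the spins outside $R$. Then $\E[x_o\mid x_{o'}=\pm1]=\pm\tanh J$, and (F1) gives $\tanh J\le\E_0[x_ox_{o'}]$. By the Edwards--Sokal coupling, the right side is the random-cluster probability of a crossing between the two lines, each of them wired. By (F2), it is at most $1-c$. Hence $\psi(+,+)\le C$.

We now have $\nu(y,z)=\zeta^{-1}p_1(y)p_2(z)e^{\psi(y,z)}$, with probability vectors $p_1,p_2$ and $1\le\zeta\le e^{\psi(+,+)}$. The marginals satisfy $\nu_y\ge p_1/\zeta$ and $\nu_z\ge p_2/\zeta$. So, taking $D\ge2\psi(+,+)$,
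\[
\nu_{yz}\le e^{D}\,\nu_y\otimes\nu_z .
\]
By homogeneity, assume that $\mu=f^2\nu$ is a probability measure. Writing $\mathrm{KL}$ for relative entropy,
\begin{align*}
\Ent_\nu(f^2)\ge\mathrm{KL}(\mu_{yz}\,|\,\nu_{yz})
&\ge\mathrm{KL}(\mu_{yz}\,|\,\nu_y\otimes\nu_z)-D\\
&\ge\mathrm{KL}(\mu_y\,|\,\nu_y)+\mathrm{KL}(\mu_z\,|\,\nu_z)-D .
\end{align*}
The chain rule gives $\mathrm{KL}(\mu_y\,|\,\nu_y)=\Ent_\nu(f^2)-\E_\nu\Ent(f^2\mid y)$, and likewise for $z$. Substituting these identities proves (\ref{eq:defect}).

\paragraph{Step 4: a family of logarithmic Sobolev inequalities.}
Write $R'\preceq R$ if $R'$ is $R$ or one of its descendants. We show by induction from the leaves that
\begin{equation}
\Ent_R(f^2)\le(D+2)\sum_{R'\preceq R}\Var_{R'}(f)\qquad\text{for all }f .
\label{eq:tight}
\end{equation}
Let $\tilde f=f-\E[f\mid x_{\Lambda\setminus R}]$. Then $\pi(\tilde f^2)=\Var_R(f)$, and $\Var_{R'}(\tilde f)=\Var_{R'}(f)$ for $R'\subseteq R$. By (F4) and (\ref{eq:defect}),
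\[
\Ent_R(f^2)\le\sum_{R'\text{ child of }R}\Ent_{R'}(\tilde f^2)+(D+2)\Var_R(f).
\]
The induction hypothesis, applied to $\tilde f$, gives (\ref{eq:tight}).

Fix an integer $k\ge0$. Apply (\ref{eq:defect}) at all nodes of level less than $k$, of which there are at most $4^k-1$. Then apply (\ref{eq:tight}) to the squares of level $k$, if there are any. With (\ref{eq:block}) and the definition of $\cE$, this yields
\begin{equation}
\Ent_\pi(f^2)\le(D+2)\,(2/3)^k\,\cE(f)+D\,(4^k-1)\,\pi(f^2).
\label{eq:super}
\end{equation}

\paragraph{Step 5: mixing.}
Run the process with form $\cE$ from any state. Let $g_t$ be its density with respect to $\pi$, and let $\eta(t)=\Ent_\pi(g_t)$. The inequality $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$ gives $\eta'\le-4\,\cE(\sqrt{g_t})$ for $t>0$. While $\eta\ge2D\cdot4^k$, it follows from (\ref{eq:super}) that
\[
\eta'\le-\frac2{D+2}\,(3/2)^k\,\eta .
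\]
So $\eta$ spends time at most $(D+2)(2/3)^k\log2$ between the values $2D\cdot4^{k+1}$ and $2D\cdot4^k$. Summing over $k$, we find that $\eta\le2D$ at time $3(D+2)\log2$. The case $k=0$ of (\ref{eq:super}) gives $\eta'\le-4\eta/(D+2)$ at all times. Hence $\eta\le1/8$ after a further time $\frac14(D+2)\log(16D)$. By Pinsker's inequality, the total variation distance is then at most $1/4$.

Thus the mixing time of $\cE$ is at most an absolute constant. By (\ref{eq:cost}), rescaling $\cE$ to cost $L^2$ multiplies times by at most $CL^{7/4}$. This proves the upper bound. The logarithmic Sobolev inequality is the case $k=0$ of (\ref{eq:super}), after the same rescaling. \qed

\section{Infinite Volume (Proof of Theorem \ref{thm:infinite})}
\label{app:infinite}

For a cube $\Lambda$, the function $M_\Lambda=\sum_{i\in\Lambda}x_i$ has $\cE(M_\Lambda)=|\Lambda|$. Covariances are nonnegative, so $\Var(M_\Lambda)/|\Lambda|\to\chi$ as the cube grows. This proves the lower bound.

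Suppose now that $\chi<\infty$. We first recall the standard monotone construction of $\pi^+$. At time $-k$, for $k\ge1$, update all sites $i$ whose coordinate sum has the parity of $k$. The new spin is $+1$ if an independent uniform variable $U_{i,k}$ exceeds the conditional probability of $-1$ given the neighbors, and it is $-1$ otherwise. Start from all plus just before time $-K$. As $K\to\infty$, the configuration at time zero decreases to a limit $\Phi(U)$. The map $\Phi$ is nondecreasing and commutes with even translations. The updates preserve both $\pi^+$ and the order, so the law of $\Phi(U)$ dominates $\pi^+$. By freezing the spins outside a cube at $+1$, we see that it is dominated by every finite-volume plus measure. Hence the law is $\pi^+$.

Order the indices $j=(i,k)$ lexicographically. On $\{U_j<U'_j\}$, let $D_j$ be the set of spins that change when $U_j$ is replaced by $U'_j$. Put
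\[
\alpha_j=\sum_{l\in\mathbb{Z}^d}\alpha_j(\Phi_l)
=\mathbf 1_{\{U_j<U'_j\}}\,\E\big[\,2|D_j|\;\big|\;\cG_j\big].
\]
All terms are nonnegative, so (\ref{eq:cov}) gives
\begin{equation}
\sum_j\E[\alpha_j\,\alpha_j(\Phi_i)]=\sum_l\Cov_{\pi^+}(x_i,x_l)=\chi
\qquad\text{for every site } i .
\label{eq:inf}
\end{equation}
If $\alpha_j=\infty$, then $\alpha_j(\Phi_i)>0$ for some $i$. By (\ref{eq:inf}), this has probability zero. So $\alpha_j$ is almost surely finite, and hence so is $D_j$.

Flip the spins of $D_j$ in lexicographic order, and define $\cW_i$ by (\ref{eq:WD}). For a function $f$ of finitely many spins and $F=f\circ\Phi$, we have $(\Delta_jF)^2\le2|D_j|\cdot\frac12\sum_i(\delta_{ji}f)^2$ on $\{U_j<U'_j\}$. The Cauchy--Schwarz step of Lemma \ref{lem:basic}, together with (\ref{eq:inf}), gives
\[
\Var_{\pi^+}(f)\le\sum_i\cW_i(f),\qquad\cW_i(x_i)=\chi .
\]

We can write $\cW_i(f)=\int(f(x^i)-f(x))^2\,d\nu_i$, where $\nu_i$ is the finite measure that records the configurations just before spin $i$ is flipped. These configurations differ from $\Phi(U)$ at finitely many sites. Since $\pi^+$ is a Gibbs measure, flipping a finite set of spins preserves its null sets, and there are only countably many finite sets. So $\nu_i$ and its image $\bar\nu_i$ under the flip at $i$ are absolutely continuous with respect to $\pi^+$. The rates $r_i=d(\nu_i+\bar\nu_i)/d\pi^+$ are therefore integrable and reversible, and their form is $\sum_i\cW_i$.

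This form is invariant under even translations. We average it with its translate by one lattice step, and divide by $\chi$. The result is translation invariant, and it satisfies $\cE(x_0)=1$ and $\Var_{\pi^+}\le\chi\,\cE$.

Finally, let $f_k\to0$ in $L^2(\pi^+)$ be Cauchy for $\cE$. Along a subsequence, $f_k(x^i)-f_k(x)\to0$ almost surely, for every $i$. By Fatou's lemma, $\cE(f_k)\le\liminf_l\cE(f_k-f_l)$, with $l$ running along this subsequence. The right side tends to zero as $k\to\infty$. So the form is closable. \qed

\end{document}
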